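# Solving split inverse problems with violated outputs: the optimal complexity exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the split common fixed point problem with $N$ output sets when some point of norm at most $R$ solves all but $q$ outputs. The outputs it solves are given by multivalued demicontractive mappings satisfying the endpoint condition, and the others are arbitrary. The task is to find a point at which all but $r\ge q$ outputs have residual at most $\varepsilon$. Let $\kappa$ be the ratio $R/\varepsilon$, scaled by the operator norms and demicontractivity constants, and put
$$K=(\kappa q/r)^2,\qquad \mathcal E=\min\{q,K\}\log\Big(2+\frac Kq+\frac q{K+r-q}\Big).$$
We give randomized methods that use $O(N(q+\kappa^2))e^{O(\mathcal E)}$ evaluations in expectation. In infinite-dimensional Hilbert space, for $\kappa\ge136$ and $N$ at least a constant times $r+\kappa\sqrt q$, we prove that the exponent $\mathcal E$ is optimal up to a constant factor, even for metric projections. For projections and $r\ge2q$ we also determine the exponent in every finite dimension.

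*Key words and phrases.* Split inverse problems. Demicontractive mappings. Percentage violation constraints. Oracle complexity.

## 1. Introduction

A *split inverse problem* asks for a solution of one problem whose image under a bounded linear operator solves another. The first example was the split convex feasibility problem of Censor and Elfving [4]. Censor and Segal [5] replaced its convex sets by fixed point sets. Reich et al. [16] then considered the *split common fixed point problem with multiple output sets*. After relabelling, it reads:
$$\text{find }p\in H\text{ such that }A_ip\in F(T_i),\qquad i=1,\dots,N. \tag{1.1}$$
Here $H,H_i$ are real Hilbert spaces, $A_i:H\to H_i$ are bounded linear operators, and $F(T_i)$ is the fixed point set of a mapping $T_i$ on $H_i$. We call the pair $(A_i,T_i)$ an *output*.

The method of [16] corrects the output with the largest residual. Alakoya, Mewomo and Gibali [1] replaced this selection by an average of separate self-adaptive steps, and treated multivalued demicontractive mappings. Both papers assume that (1.1) is solvable. One incompatible output can defeat either rule (Example 6.1).

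In radiation therapy, a principal application of split problems, a prescribed percentage of the constraints is allowed to fail. Penfold et al. [14] and Brooke, Censor and Gibali [3] model this by nonconvex split feasibility problems. For corrupted linear equations there are quantile Kaczmarz methods [9, 17], whose guarantees depend on the conditioning of the matrix.

The closest complexity results concern explicit linear inequalities with margin $1/\kappa$. Suppose one accepts $\alpha$ times the optimal number of errors. Birnbaum and Shalev-Shwartz [2] obtained a running time exponential in $(\kappa/\alpha)^2$, using a classifier that need not be a half-space; see also [12]. Diakonikolas, Kane and Manurangsi [7] found a half-space with the same exponent up to logarithmic factors. For constant $\alpha$ they also proved a nearly matching lower bound under the exponential time hypothesis.

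These results lead to two questions.

*How many incompatible outputs can an efficient method for (1.1) tolerate? What is the cost of tolerating more, and is it higher for multivalued demicontractive mappings than for projections?*

We answer both in terms of evaluations of the $T_i$. Suppose that all but $q$ outputs have a common solution of bounded norm, and that our answer may violate $r\ge q$ outputs. Let $\kappa$ be the accuracy parameter of Assumption A below, and set
$$s=r-q,\qquad K=\Big(\frac{\kappa q}{r}\Big)^2,\qquad \mathcal E=\min\{q,K\}\log\Big(2+\frac Kq+\frac q{K+s}\Big). \tag{1.2}$$
Theorem 4.4 gives an upper bound $CN(q+\kappa^2)e^{C\mathcal E}$ in every Hilbert space. Theorem 4.9 gives an unconditional lower bound with the same exponent, up to a constant factor. It assumes $\dim H=\infty$, $\kappa\ge136$ and $N\ge C_0(r+\kappa\sqrt q)$, and it uses only metric projections. Formula (1.2) covers three regimes.

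| Regime | Order of $\mathcal E$ |
|---|---|
| $q\le K$ | $q\log(2+K/q)$ |
| $q\ge K$ and $r\ge2q$ | $(\kappa q/r)^2$ |
| $q\ge K$ and $r<2q$ | $\kappa^2\log\big(2+q/(\kappa^2+s)\big)$ |

The main step is to avoid any logarithmic loss in the second regime. We first run an averaged method. If it fails, its history yields one affine inequality for each output used. We then discard outputs by a Gaussian test on these inequalities, and charge the cost of the test to the incompatible outputs it removes.

Several ingredients have precedents. Gaussian thresholding is used for rounding in [11], and random directions are used for noisy half-spaces in [12]. Comparing the good and bad data removed is the filtering principle of [6]. Algorithm 3.2 is a branching argument of the kind familiar from optimization with few violated constraints [13]. The lower bound hides a random subset, as in [18].

Section 2 contains preliminaries and Section 3 the algorithms. Section 4 proves the upper and lower bounds. Sections 5 and 6 give applications and examples, and Section 7 concludes.

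## 2. Preliminaries

The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $P_Q$ for the metric projection onto $Q$ and $B$ for the closed unit ball of $H$. Let $d_H$ be the Pompeiu–Hausdorff metric.

**Definition 2.1.** Let $0\le\sigma<1$. A mapping $T$ with nonempty closed bounded values is *$\sigma$-demicontractive* if $F(T)=\{z:z\in Tz\}$ is nonempty and
$$d_H(Ty,Tz)^2\le\|y-z\|^2+\sigma\operatorname{dist}(y,Ty)^2\qquad\text{for all }y\text{ and all }z\in F(T).$$

Nonexpansive mappings with a fixed point, in particular metric projections, are $0$-demicontractive.

**Lemma 2.2** ([10]). *If $T$ is $\sigma$-demicontractive, $Tz=\{z\}$ and $v\in Ty$, then*
$$\langle y-v,y-z\rangle\ge\tfrac{1-\sigma}2\|y-v\|^2 .$$

*Proof.* Expand the left side of $\|v-z\|^2\le\|y-z\|^2+\sigma\|y-v\|^2$. ∎

**Lemma 2.3** (cf. [19]). *Let $p\in B$, $\eta>0$, $\|g_t\|\le1$, $x_1=0$ and $x_{t+1}=P_B(x_t-\eta g_t)$. Then*
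$$\sum_{t=1}^L\langle g_t,x_t-p\rangle\le\frac1{2\eta}+\frac{L\eta}2 .$$

*Proof.* Sum the inequalities $\|x_{t+1}-p\|^2\le\|x_t-p\|^2-2\eta\langle g_t,x_t-p\rangle+\eta^2$. ∎

**Lemma 2.4.** *Suppose that the relative entropy of a law $\mathbb P^*$ with respect to a law $\mathbb P$ is at most $h$. If $\mathbb P^*(E)\ge1/2$, then $\mathbb P(E)\ge e^{-2h}/4$.*

*Proof.* Data processing for the partition $\{E,E^c\}$ gives $h\ge\mathbb P^*(E)\log(1/\mathbb P(E))-\log2$. ∎

## 3. Main results

Fix integers $1\le q\le r<N$ and numbers $R,\varepsilon>0$ and $\kappa\ge1$.

**Assumption A.** Every $T_i$ has nonempty values. There are a point $p$ with $\|p\|\le R$ and a set $G$ of at least $N-q$ outputs such that, for each $i\in G$:

- (A1) $T_i$ is $\sigma_i$-demicontractive and $T_i(A_ip)=\{A_ip\}$;
- (A2) $2R\|A_i\|\le(1-\sigma_i)\varepsilon\kappa$.

Outputs in $G$ are *regular* and the others are *irregular*. Neither $p$ nor $G$ is known. A point $x$ is *$r$-acceptable* if
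$$\operatorname{dist}(A_ix,T_iA_ix)\le\varepsilon\quad\text{for all but at most }r\text{ indices }i .$$
Replacing $x$ by $x/R$ and $A_i$ by $RA_i$, we assume from now on that $R=1$.

An *evaluation* submits an index $i$ and a point $y\in H_i$, and receives some $v\in T_iy$. The selection may be any measurable function of the past and of the current query. To *scan* $x$ is to obtain $v_i\in T_iA_ix$ for every $i$, which takes $N$ evaluations. Output $i$ is *violated* in the scan if $\|A_ix-v_i\|>\varepsilon$. Its *direction* is then
$$g_i=\frac{A_i^*(A_ix-v_i)}{\|A_i^*(A_ix-v_i)\|},$$
with $g_i=0$ if the denominator vanishes.

**Algorithm 3.1** (for $r\ge2q$). Put $m=\lceil s/2\rceil$ and $L=\lceil16\kappa^2\rceil$.

**Step 0.** Begin a *trial* with an empty set $D$ of discarded outputs.

**Step 1** (*sweep*). Put $x_1=0$. For $t=1,\dots,L$, scan $x_t$. If at most $r$ outputs are violated, return $x_t$. Otherwise choose a set $V_t$ of $m$ violated outputs outside $D$, with directions $g_{i,t}$, and compute
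$$x_{t+1}=P_B\Big(x_t-\frac1{4\kappa m}\sum_{i\in V_t}g_{i,t}\Big).$$

**Step 2.** For each $i\in\bigcup_tV_t$, compute
$$f_i=\frac{\#\{t:i\in V_t\}}L,\qquad u_i=\frac1{Lf_i}\sum_{t:\,i\in V_t}\Big(\frac1\kappa-\langle g_{i,t},x_t\rangle,\ g_{i,t}\Big)\in\mathbb R\times H .$$

**Step 3.** Make one of the following random moves.

- With probability $1/2$, go to Step 0.
- With probability $1/4$, make the *sampling move*. Draw $\lceil m/(4q)\rceil$ independent indices with law $(f_i/m)$ and add them to $D$.
- With probability $2^{-j-3}$, for $j=0,1,\dots$, make the *Gaussian move of level $j$*. Draw a standard Gaussian vector $Z$ in the span of the $u_i$. Add each $i$ with $\langle u_i,Z\rangle>7\sqrt{j+1}$ to $D$, independently with probability $f_i$.

**Step 4.** If $|D|>q+m$, go to Step 0. Otherwise go to Step 1.

The sets $V_t$ exist because $r+1-(q+m)\ge m$. Note also that $f_i\le1$, $\sum_if_i=m$ and $m\ge r/4$.

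**Algorithm 3.2** (for $r<2q$). Put $\ell=\lfloor\kappa^2\rfloor$. Let $\rho=0$ if $s\ge\ell$, and $\rho=q/(q+\ell)$ otherwise.

**Step 0.** Begin a trial with $x=0$ and $D=\emptyset$.

**Step 1.** Scan $x$. If at most $r$ outputs are violated, return $x$.

**Step 2.** Choose $i$ uniformly among the violated outputs outside $D$. If there is none, go to Step 0. With probability $\rho$, add $i$ to $D$. Otherwise replace $x$ by $P_B(x-g_i/\kappa)$.

**Step 3.** If the trial has used $\ell+q+1$ scans, go to Step 0. Otherwise go to Step 1.

**Remark 3.3.** We note the following features.

- Any returned point is $r$-acceptable and has norm at most $R$. Only the running time is random.
- Neither method searches for the largest residual. Step 1 of Algorithm 3.1 averages the directions used in [1], each rescaled to a fixed length.
- No continuity or demiclosedness is assumed.
- A regular output can be made compulsory by listing it $r+1$ times. This does not change $\mathcal E$.

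## 4. Convergence analysis

### 4.1. The upper bound

Assumption A is in force throughout this subsection.

**Lemma 4.1.** *If a regular output $i$ is violated in a scan of $x$, then $\langle g_i,x-p\rangle\ge1/\kappa$.*

*Proof.* Put $w=A_ix-v_i$. By Lemma 2.2, $\langle A_i^*w,x-p\rangle\ge\frac{1-\sigma_i}2\|w\|^2>0$. Divide by $\|A_i^*w\|\le\|A_i\|\|w\|$, and use $\|w\|>\varepsilon$ and (A2). ∎

For Algorithm 3.1, define
$$y_i=\langle u_i,(1,p)\rangle,\qquad \theta_j=\frac{2^jm}{4q\kappa}\ge\frac{2^j}{16\sqrt K},\qquad F_j=\sum_{i:\,y_i>\theta_j}f_i .$$
These quantities are used only in the analysis.

**Lemma 4.2.** *Suppose that a sweep ends without returning a point. Then $\|u_i\|^2\le5$ for all $i$, and $y_i\le0$ for regular $i$. Moreover, there is $j\ge0$ with*
$$F_j\ge q\,3^{-j-1}\qquad\text{and}\qquad\theta_j<3. \tag{4.1}$$

*Proof.* The first component of $u_i$ has modulus at most $2$, and the second has norm at most $1$. The number $y_i$ is the average of $1/\kappa-\langle g_{i,t},x_t-p\rangle$ over the times at which $i\in V_t$. Hence $y_i\le3$, and Lemma 4.1 gives $y_i\le0$ for regular $i$.

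Apply Lemma 2.3 with $\eta=1/(4\kappa)$ to the averaged directions. It yields
$$\sum_if_iy_i\ge\frac m\kappa-m\Big(\frac{2\kappa}L+\frac1{8\kappa}\Big)\ge\frac{3m}{4\kappa}=3q\theta_0 .$$
At most $q$ indices have $y_i>0$, and $f_i\le1$. So the indices with $y_i\le\theta_0$ contribute at most $q\theta_0$ to the sum. Grouping the others by $\theta_j<y_i\le\theta_{j+1}$ gives
$$2q\theta_0\le\sum_{j\ge0}\theta_{j+1}F_j,\qquad\text{that is,}\qquad\sum_{j\ge0}2^jF_j\ge q .$$
Since $\sum_j2^j3^{-j-1}=1$, some $j$ satisfies $F_j\ge q3^{-j-1}$. Then $F_j>0$, which forces $\theta_j<3$. ∎

In particular, if $r\ge48\kappa q$, then $\theta_0\ge3$ and the first sweep succeeds.

**Lemma 4.3.** *Put $\Lambda=\log(1+K/q)$. Conditionally on the past, each trial of Algorithm 3.1 returns a point with probability at least $\frac14e^{-Cq\Lambda}$.*

*Proof.* Let $\mathbb P$ be the law of the trial. We construct a second law $\mathbb P^*$ by changing only the choices in Step 3. The change may depend on $p$ and $G$.

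After an unsuccessful sweep, let $j$ be the least index satisfying (4.1). Let $X$ and $Y$ be the numbers of irregular and regular outputs discarded in the next move. Let $h$ be the relative entropy of the new law of this move with respect to the old one. Conditionally on the history, we shall arrange that
$$\mathbb E^*X\ge\min\Big\{1,\frac{q3^{-j}}6\Big\},\qquad \mathbb E^*Y\le\frac m{4q}\,\mathbb E^*X,\qquad h\le C\Lambda\,\mathbb E^*X. \tag{4.2}$$

*Case 1: $(5/4)^j<K/q$.* Make the sampling move, conditioned on drawing at least one irregular output. Then
$$X\ge1,\qquad Y\le\lceil m/(4q)\rceil-1\le m/(4q).$$
Every output counted in $F_j$ is irregular. The conditioning event therefore has probability at least
$$1-e^{-F_j/(4q)}\ge1-e^{-3^{-j}/12}\ge3^{-j}/24 .$$
Including the probability $1/4$ of choosing this move, we get $h\le\log(96\cdot3^j)\le5(j+1)$. In the present case $K>q$ and $j+1\le C\Lambda$. This proves (4.2).

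*Case 2: $(5/4)^j\ge K/q$.* Put $\tau=7\sqrt{j+1}$. Make the Gaussian move of level $j$, but give $Z$ the mean $(\tau/\theta_j)\Pi(1,p)$. Here $\Pi$ is the orthogonal projection onto the span of the $u_i$. Then $\langle u_i,Z\rangle$ is Gaussian with mean $\tau y_i/\theta_j$ and variance at most $5$.

If $y_i>\theta_j$, this variable exceeds $\tau$ with probability at least $1/2$. Hence
$$\mathbb E^*X\ge F_j/2\ge q3^{-j}/6 .$$
If $i$ is regular, the mean is nonpositive. The Gaussian tail bound gives
$$\mathbb E^*Y\le me^{-\tau^2/10}\le m3^{-j}/24\le\frac m{4q}\,\mathbb E^*X .$$
The shift of the mean costs relative entropy at most $\tau^2/\theta_j^2$, since $\|(1,p)\|^2\le2$. The choice of the level costs $(j+3)\log2$, which is at most $27(j+1)/\theta_j^2$ because $\theta_j<3$. Thus
$$h\le\frac{76(j+1)}{\theta_j^2}\le C(j+1)4^{-j}K .$$
Consequently
$$\frac h{\mathbb E^*X}\le C(j+1)\Big(\frac34\Big)^j\frac Kq\le C\Big(\frac45\Big)^j\frac Kq\le C\min\Big\{1,\frac Kq\Big\}\le C\Lambda .$$
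This proves (4.2) in the second case.

Each move discards only outputs outside the current set $D$. So the sum of the $X$'s over the trial is at most $q$. Summing (4.2) over the moves has three consequences.

1. The expected number of moves under $\mathbb P^*$ is finite. Indeed, $\theta_j<3$ bounds $j$, so $\mathbb E^*X$ is bounded away from zero.
2. The expected number of regular outputs discarded is at most $m/4$.
3. By the chain rule, the relative entropy of any finite number of moves is at most $Cq\Lambda$. The evaluations contribute nothing, since they follow the same rule under both laws.

Under $\mathbb P^*$ the trial can fail only if $|D|>q+m$. This requires more than $m$ regular outputs in $D$, which has probability at most $1/4$. So, for some finite number of moves, the trial returns a point within that many moves with $\mathbb P^*$-probability at least $1/2$. Lemma 2.4 completes the proof. ∎

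**Theorem 4.4.** *Under Assumption A, use Algorithm 3.1 if $r\ge2q$ and Algorithm 3.2 otherwise. An $r$-acceptable point of norm at most $R$ is returned almost surely. The expected number of evaluations is at most*
$$CN(q+\kappa^2)\,e^{C\mathcal E}.$$

*Proof.* A trial of Algorithm 3.1 has at most two sweeps in expectation. A trial of Algorithm 3.2 has at most $\ell+q+1$ scans. It therefore suffices to show that each trial succeeds with conditional probability $\pi\ge ce^{-C\mathcal E}$.

For $r\ge2q$ this follows from Lemma 4.3, because $q\Lambda\le C\min\{q,K\}\log(2+K/q)$.

Let $r<2q$. Then $\kappa^2/4<K\le\kappa^2$ and $K/2\le\ell\le4K$. Call a move *correct* if it discards an irregular output or steps along a regular one. By Lemma 4.1, a correct step lowers $\|x-p\|^2$ by at least $\kappa^{-2}$. A sequence of correct moves thus contains at most $\ell$ steps and at most $q$ discards. Along such a sequence, every unsuccessful scan contains a violated regular output, and that output is outside $D$. Hence a trial in which all moves are correct returns a point.

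Suppose that $s\ge\ell$. Each move is a step, and it is correct with probability at least $(s+1)/(r+1)$. Thus
$$\log(1/\pi)\le\ell\log\Big(1+\frac q{s+1}\Big)\le C\mathcal E,$$
where we used $K\le s+1\le q$.

Suppose that $s<\ell$. Induction on the numbers of steps and discards remaining gives $\pi\ge\rho^q(1-\rho)^\ell$. Hence
$$\log(1/\pi)\le q\log\Big(1+\frac\ell q\Big)+\ell\log\Big(1+\frac q\ell\Big)\le\min\{q,\ell\}\Big(1+\log\Big(1+\frac\ell q+\frac q\ell\Big)\Big).$$
Since $K+s\le3\ell$, the right side is at most $C\mathcal E$. ∎

**Remark 4.5.** The operator norms and the constants $\sigma_i$ need not be known. In each trial, replace $\kappa$ by $2^l$ with probability $\frac78\,8^{-l}$, for $l\ge0$. A trial then costs at most $CNq$ evaluations in expectation. With probability at least $c\kappa^{-3}$ the guess lies in $[\kappa,2\kappa]$, and such a guess changes $\mathcal E$ by a bounded factor. The total expected cost is at most $CNq\kappa^3e^{C\mathcal E}$.

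### 4.2. The lower bound

A method may now be randomized, may know all the $A_i$, and may evaluate the $T_i$ at arbitrary points. Its answer need not lie in $B$. A *projection instance* is an instance satisfying Assumption A with $R=1$ and $\varepsilon=2/\kappa$, in which $\|A_i\|\le1$ and every $T_i$ is the metric projection onto a nonempty closed convex set.

Let $k,h,n$ be positive integers with $n\ge hk$, and put $a=k^{-1/2}$. Define
$$Q_0=\Big\{x\in[0,a]^n:\ \sum_ix_i=ak,\quad\sum_i(x_i-a/h)_+\le ak/2\Big\}.$$
For a uniformly random $k$-subset $S$ of $\{1,\dots,n\}$, put
$$p_S=a\mathbf 1_S,\qquad Q_S=\operatorname{conv}(Q_0\cup\{p_S\}),\qquad\delta=(4hk/n)^{k/2}.$$
Note that $\|p_S\|=1$.

**Lemma 4.6.** *For each fixed $z\in\mathbb R^n$, we have $\mathbb P(P_{Q_S}z\ne P_{Q_0}z)\le\delta$.*

*Proof.* Put $k_0=\lfloor k/2\rfloor$. Consider a vector with $k_0$ entries equal to $a$, with $h(k-k_0)$ entries equal to $a/h$, and with all other entries zero. Every such vector lies in $Q_0$, so $Q_0$ is nonempty.

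Let $y=z-P_{Q_0}z$, and relabel the coordinates so that $y_1\ge\dots\ge y_n$. Let $w\in Q_0$ be the vector just described, arranged in decreasing order. Its support lies in $W=\{1,\dots,hk\}$.

Suppose that $|S\cap W|\le k_0$. For $j\le hk$, the $j$th partial sum of $p_S$ is at most $a\min\{j,k_0\}$, and so at most that of $w$. For $j\ge hk$, the partial sum of $w$ already equals the common total $ak$. Summation by parts gives
$$\langle y,p_S\rangle\le\langle y,w\rangle\le\langle y,P_{Q_0}z\rangle .$$
Therefore $\langle y,v-P_{Q_0}z\rangle\le0$ for every $v\in Q_S$, and the two projections agree. Finally,
$$\mathbb P(|S\cap W|>k_0)\le\binom k{k_0+1}\Big(\frac{hk}n\Big)^{k_0+1}\le\delta .\qquad∎$$

Assume $\dim H\ge n$, and let $A:H\to\mathbb R^n$ give the coordinates along $n$ orthonormal vectors. For an integer $\nu\ge1$ and $b\in\{0,a\}$, form the following list of outputs:

- $r+1$ copies of $(A,P_{Q_S})$;
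- for each $i\le n$, $\nu$ copies of the *scalar output* $\big(x\mapsto(Ax)_i,\ P_{\{b\}}\big)$;
- enough copies of the trivial output $(0,P_{\mathbb R})$ to bring the total to $N$.

This requires $N\ge r+1+\nu n$.

**Lemma 4.7.** *Suppose that $p_S$ solves all but at most $q$ scalar outputs. Suppose also that every $x$ with $\operatorname{dist}(Ax,Q_0)\le\varepsilon$ violates more than $r$ scalar outputs. Then any method with at most $M$ evaluations gives an $r$-acceptable answer with probability at most $(M+1)\delta$, for some choice of $S$.*

*Proof.* The point $A^*p_S$ shows that the list is a projection instance. Fix the random seed of the method, and run it with $Q_0$ in place of $Q_S$. Its queries and its answer $x$ are then independent of $S$.

By Lemma 4.6, with probability at least $1-(M+1)\delta$ the projections onto $Q_S$ and $Q_0$ agree at all these queries and at $Ax$. On this event the true run has the same answer $x$. If $\operatorname{dist}(Ax,Q_0)>\varepsilon$, then $x$ violates the first $r+1$ outputs. Otherwise it violates more than $r$ scalar outputs. Average over the seed and choose $S$. ∎

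**Proposition 4.8.** *There is an absolute constant $C_0$ with the following property. Let $d=\dim H\le\infty$, $K_d=\min\{K,dq/r\}$ and $N\ge C_0(r+\kappa\sqrt q)$. For any method with at most $M$ evaluations, there is a projection instance on which its answer is $r$-acceptable with probability at most*
$$C(M+1)\exp\big(-c\min\{q,K_d\}\log(2+K_d/q)\big).$$

*Proof.* Put $K_0=1152^4$. If $K_d<K_0$, the bound is trivial for large $C$. Otherwise take $b=0$ and
$$k=\min\{q,\lfloor K_d/K_0\rfloor\},\quad h=\lfloor8r/q\rfloor+1,\quad\nu=\lfloor q/k\rfloor,\quad n=\min\{d,\lfloor\kappa\sqrt k/16\rfloor\}.$$
We have $h\le9r/q$ and $\kappa\ge16$. Therefore
$$\frac{4hk}n\le\max\Big\{1152\sqrt{\frac kK},\ \frac{36rk}{dq}\Big\}\le1152\sqrt{\frac k{K_d}}\le\Big(\frac k{K_d}\Big)^{1/4}.$$
In particular $n\ge hk$, and
$$\log(1/\delta)\ge\frac k8\log\frac{K_d}k\ge c\min\{q,K_d\}\log(2+K_d/q).$$

Next we count the outputs. If $k=q$, then $\nu n\le\kappa\sqrt q$. Otherwise $k\ge K_d/(2K_0)$, and $\nu n\le\min\{q\kappa/\sqrt k,\ qd/k\}\le2K_0r$. So the list fits within $N$ outputs when $C_0$ is large.

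The point $p_S$ fails $\nu k\le q$ scalar outputs. Now let $\|Ax-w\|\le\varepsilon$ with $w\in Q_0$. The definition of $Q_0$ gives
$$\sum_i\min\{w_i,a/h\}\ge ak/2 .$$
The coordinates with $w_i\le2\varepsilon$ contribute at most $2\varepsilon n\le ak/4$. Hence at least $hk/4$ coordinates satisfy $w_i>2\varepsilon$, and for these $(Ax)_i>\varepsilon$. So $x$ violates at least $\nu hk/4\ge qh/8>r$ scalar outputs. Lemma 4.7 applies. ∎

**Theorem 4.9.** *Let $\dim H=\infty$, $\kappa\ge136$ and $N\ge C_0(r+\kappa\sqrt q)$. For any randomized method with at most $M$ evaluations, there is a projection instance on which its answer is $r$-acceptable with probability at most*
$$C(M+1)e^{-c\mathcal E}.$$

*Proof.* If $q<2^{14}(K+s)$, then $\mathcal E\le C\min\{q,K\}\log(2+K/q)$, and Proposition 4.8 suffices.

Assume that $q\ge2^{14}(K+s)$. Then $r<2q$ and $\kappa^2/4\le K\le q$. Take $b=a$, $h=4$ and
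$$k=\lfloor\kappa^2/2304\rfloor,\qquad\nu=\lfloor8s/k\rfloor+1,\qquad n=k+\lfloor q/\nu\rfloor .$$
Then $k\ge8$, $cK\le k\le K$ and $a\ge24\varepsilon$. Also $\nu n\le8s+k+q\le2q$, so the list fits. Since $n\ge q/\nu$,
$$\frac{4hk}n\le\frac{16(8s+k)}q\le\frac{128(K+s)}q\le\Big(\frac{K+s}q\Big)^{1/2}.$$
Thus $n\ge hk$ and $\log(1/\delta)\ge\frac k4\log\frac q{K+s}\ge c\mathcal E$.

The point $p_S$ fails $\nu(n-k)\le q$ scalar outputs. Let $\|Ax-w\|\le\varepsilon$ with $w\in Q_0$. If $|(Ax)_i-a|\le\varepsilon$, then
$$w_i-a/4\ge3a/4-2\varepsilon\ge2a/3 .$$
By the definition of $Q_0$, at most $3k/4$ coordinates have this property. The number of violated scalar outputs is therefore at least
$$\nu(n-k)+\frac{\nu k}4>q-\nu+\frac{\nu k}4\ge q+\frac{\nu k}8>r .$$
Lemma 4.7 completes the proof. ∎

A method that always succeeds can be stopped at twice its worst-case expected cost, and it still succeeds with probability at least $1/2$. So Theorem 4.9 also bounds expected cost.

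**Corollary 4.10.** *Let $\dim H=\infty$ and $\kappa\to\infty$. Suppose that $q/\log\kappa\to\infty$ and $C_0(r+\kappa\sqrt q)\le N\le\kappa^{O(1)}$. Under Assumption A, an $r$-acceptable point can be found with polynomially many evaluations in $\kappa$ if and only if*
$$\frac rq=\Omega\Big(\frac\kappa{\sqrt{\log\kappa}}\Big).$$
*The same criterion holds for projection instances.*

*Proof.* By Theorems 4.4 and 4.9, polynomial cost is equivalent to $\mathcal E=O(\log\kappa)$. Since $\mathcal E\ge\min\{q,K\}\log2$, this forces $K=O(\log\kappa)$. Conversely, if $K=O(\log\kappa)$, then eventually $r\ge2q$ and $K\le q$. In that case $\mathcal E\le K\log4$. ∎

## 5. Applications

### 5.1. Split feasibility with percentage violation constraints in $\mathbb R^d$

For projections the dimension can lower the exponent. The additional upper bound comes from the sampling lemma of Gärtner and Welzl [8], whose short argument we include.

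**Theorem 5.1.** *Let $H=\mathbb R^d$ and $r\ge2q$, and put*
$$\mathcal E_d=q\log\Big(1+\min\Big\{\frac{\kappa^2q}{r^2},\frac dr\Big\}\Big).$$
*Every projection instance can be solved with at most $CN\kappa^4e^{C\mathcal E_d}$ evaluations in expectation. If $N\ge C_0(r+\kappa\sqrt q)$, every method with at most $M$ evaluations has success probability at most $C(M+1)e^{-c\mathcal E_d}$ on some projection instance.*

*Proof.* The lower bound is Proposition 4.8. Lemma 4.3 gives the upper bound with exponent $q\log(1+\kappa^2q/r^2)$. It remains to obtain the exponent $q\log(1+d/r)$.

Write $T_i=P_{Q_i}$ and $\psi_i(x)=\operatorname{dist}(A_ix,Q_i)/\varepsilon$. This function is convex and $\kappa/2$-Lipschitz. One evaluation gives its value and a subgradient. For a set $I$ of outputs, let $x_I$ minimize
$$\varphi_I(x)=\tfrac12\|x\|^2+\max_{i\in I}\psi_i(x)$$
over $B$, with the empty maximum equal to zero. Let $\omega(I)$ be the minimum value.

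If $I\subset G$, then $\omega(I)\le\varphi_I(p)\le1/2$. By uniqueness of the minimizer, $\psi_j(x_I)>1/2$ then implies $\omega(I\cup\{j\})>\omega(I)$.

For nonempty $I$, the convex sets $\{x\in B:\varphi_{\{i\}}(x)<\omega(I)\}$, $i\in I$, have empty intersection. By Helly's theorem, some $J\subset I$ with $|J|\le d+1$ has $\omega(J)=\omega(I)$. So at most $d+1$ indices $i\in I$ satisfy $\omega(I\setminus\{i\})<\omega(I)$.

Include each output in $I$ independently with probability $\rho$, where
$$\frac{1-\rho}\rho=\frac{s+1}{2(d+1)} .$$
The event $I\subset G$ has probability at least $(1-\rho)^q\ge(1+8d/r)^{-q}$. Conditionally on it, pairing $(I,j)$ with $(I\cup\{j\},j)$ gives
$$\mathbb E\,\#\{j\in G\setminus I:\omega(I\cup\{j\})>\omega(I)\}\le\frac{1-\rho}\rho(d+1)=\frac{s+1}2 .$$
Thus, with conditional probability at least $1/2$, at most $s$ regular outputs have $\psi_j(x_I)>1/2$.

For a $1$-strongly convex function with subgradients bounded by $\Gamma$, the projected subgradient method with steps $1/t$ has squared error at most $4\Gamma^2/t$ at iteration $t$ [15]. Here $\Gamma\le2\kappa$. So $O(\kappa^4)$ iterations give a point within $1/\kappa$ of $x_I$, and on the event above this point is $r$-acceptable. Scan it, and repeat with a new $I$ if necessary. ∎

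### 5.2. Split variational inequalities, equilibrium and inclusion problems

The applications in [1, Section 5] use resolvents and forward–backward mappings that are nonexpansive under the hypotheses stated there. Theorem 4.4 therefore applies when all but $q$ of those subproblems have a common solution of norm at most $R$. One takes $\kappa=\max\{1,2R\max_i\|A_i\|/\varepsilon\}$, and accuracy is measured by the fixed point residuals.

Each of these classes contains the metric projections: take a zero operator or bifunction, a normal cone, or an indicator function. Under the hypotheses of Theorem 4.9, the exponent is therefore optimal for each class.

### 5.3. Linear inequalities with a margin

**Corollary 5.2.** *Let $z_1,\dots,z_N$ lie in the unit ball of $\mathbb R^d$, and let $0<\gamma\le1$ and $r\ge2q$. Suppose that some unit vector $p$ satisfies $\langle z_i,p\rangle\ge\gamma$ for all but $q$ indices. Then one can find $x$ with $\|x\|\le1$ and $\langle z_i,x\rangle\ge\gamma/2$ for all but $r$ indices, using an expected number*
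$$\operatorname{poly}(N,d,1/\gamma)\exp\big(C(q/(r\gamma))^2\big)$$
*of real arithmetic operations and random draws.*

*Proof.* Apply Algorithm 3.1 with $A_ix=\langle z_i,x\rangle$, $T_i=P_{[\gamma,\infty)}$, $\varepsilon=\gamma/2$ and $\kappa=4/\gamma$. Use Lemma 4.3 and $q\Lambda\le K$. ∎

This exponent has none of the logarithmic factors in the bound of [7]. Our lower bound concerns sets accessed through projections, and does not apply to explicitly listed inequalities.

## 6. Examples

The following examples are exact calculations. No numerical experiments were performed.

**Example 6.1.** Let $H=H_i=\mathbb R$, $A_i=I$ and $0<\varepsilon<1$. Let $T_i\equiv1$ for $i<N$ and $T_N\equiv1+b$, where $b>N\varepsilon$. This instance is inconsistent, so it lies outside the hypotheses of [1, 16].

The largest-residual rule selects output $N$ whenever $x<1+b/2$. With equal weights and a common step size $\phi\in(0,1)$, the averaged step of [1] is
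$$x\mapsto x-\phi(x-1-b/N).$$
Its fixed point $1+b/N$ violates every output.

Assumption A holds with $p=1$, $q=1$ and $\kappa=2/\varepsilon$. If $96/\varepsilon\le r<N-1$, the first sweep of Algorithm 3.1 returns a point within $\varepsilon$ of $1$, however large $b$ is.

**Example 6.2.** Let $q=\beta N$ and $r=\alpha N$, where $2\beta\le\alpha\le1/(2C_0)$, and suppose that $q\ge K$. Then $\kappa\sqrt q\le r$, so the condition on $N$ in Theorem 4.9 holds. For $\dim H=\infty$ and $\kappa\ge136$, the optimal exponent has order $(\beta\kappa/\alpha)^2$. Allowing twice the given percentage of violations gives an exponent of order $\kappa^2$. Allowing $\sqrt\kappa$ times that percentage gives an exponent of order $\kappa$.

## 7. Conclusion

We determined, up to a constant factor, the exponent in the number of evaluations needed to solve a split common fixed point problem with $q$ incompatible outputs and $r$ permitted violations. The upper bound holds for multivalued demicontractive mappings with the endpoint condition. The lower bound holds for metric projections, in infinite dimension, when $\kappa\ge136$ and $N\ge C_0(r+\kappa\sqrt q)$. In this range the two classes have the same exponent, up to a constant factor.

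The results concern residuals, not distance to a solution. We have not optimized the constants or the polynomial factors. In finite dimension, the exponent remains undetermined for general demicontractive mappings, and for projections when $r<2q$.
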